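# Fair Neighborhoods: Unavoidable Envy in Random Spatial House Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

In *house allocation*, each of $n$ agents receives one of $m$ houses, and leaving contested houses empty can reduce envy. We study how far this helps when agents and houses are independent uniform points and every agent prefers nearer houses. On an interval, where these preferences are single-peaked, we show that for $m\sim c\,n^{3/2}\sqrt{\ln n}$ the minimum number of envious agents converges to a Poisson variable with mean $1/(2c^2)$. Next, we consider the torus of any fixed dimension $d\ge2$, with $m\ge n^{1+\alpha}$ for a fixed $\alpha>0$. Let $\kappa=(2d^2+d+1)/2$. We show that, with high probability, the minimum is $n(n/m)^{\kappa}$ up to a factor $n^{o(1)}$, provided this quantity tends to infinity, and that envy-free allocations appear at $m=n^{1+1/\kappa+o(1)}$. In dimension two, the threshold is $n^{13/11+o(1)}$ houses.

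## 1 Introduction

The house allocation problem asks us to give each of $n$ agents exactly one of $m\ge n$ houses. An allocation is *envy-free* if nobody prefers another agent's house to her own. When no such allocation exists, a natural goal is to minimize the number of envious agents ($\mathsf{Envy}$).

Hosseini, Roy, and Sethia (2025) study this objective for single-peaked preferences, motivated by agents who want to live near a particular location. They show that at most two agents with the same favorite house can be envy-free, and that satisfying two of them requires leaving a stretch of houses empty. This stretch may be long enough to disturb other agents. We therefore ask: *when preferences come from random locations, how much envy is unavoidable, and how many houses does it take to remove it?*

### 1.1 Our Contributions

We place agents and houses independently and uniformly at random, and we write $\mathsf{OPT}$ for the minimum of $\mathsf{Envy}$.

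**The Line.** On an interval, if $m\sim c\,n^{3/2}\sqrt{\ln n}$, then $\mathsf{OPT}$ is asymptotically Poisson with mean $1/(2c^2)$ (Theorem 3.1). In particular, the probability that an envy-free allocation exists tends to $\exp(-1/(2c^2))$.

**Higher Dimensions.** Consider the torus of fixed dimension $d\ge2$, and put
$$\kappa=\frac{2d^2+d+1}{2},\qquad \mu=n\left(\frac nm\right)^{\kappa}.$$
Fix $\alpha,\varepsilon>0$ and let $m\ge n^{1+\alpha}$. With high probability, $\mathsf{OPT}=\Omega(\mu)$ if $\mu\to\infty$ (Theorem 4.1), and $\mathsf{OPT}\le n^\varepsilon\mu$ (Theorem 5.1). Extra houses never increase $\mathsf{OPT}$. So, with high probability, there is no envy-free allocation when $m=o(n^{1+1/\kappa})$, and there is one when $m\ge n^{1+1/\kappa+\varepsilon}$.

| Preferences | Threshold for envy-freeness |
|---|---|
| Independent rankings (Manurangsi and Suksompong, 2021) | $(e+o(1))n$ |
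| Interval | $\Theta(n^{3/2}\sqrt{\ln n})$ |
| Torus, $d=2$ | $n^{13/11+o(1)}$ |
| Torus, $d=3$ | $n^{12/11+o(1)}$ |

**Fairness and Efficiency.** An envy-free allocation is Pareto optimal only if every agent gets her favorite house. Given the houses, the favorites are independent and identically distributed. By the birthday bound, they are distinct with probability at most $\exp(-n(n-1)/(2m))$. Thus envy-freeness together with Pareto optimality needs $\Omega(n^2)$ houses in every dimension, which is polynomially more than envy-freeness alone.

### 1.2 Additional Related Work

Gan, Suksompong, and Voudouris (2019) gave a polynomial time algorithm that finds an envy-free allocation whenever one exists. Minimizing $\mathsf{Envy}$ is hard in general (Kamiyama et al., 2021; Madathil et al., 2024).

The closest earlier results concern independent uniform rankings. Gan et al. showed that order $n\log n$ houses suffice, and Manurangsi and Suksompong (2021) located the threshold at $en$. To our knowledge, no such threshold was known for distance-based preferences. Random spatial matchings have been studied with other objectives, including stability (Hoffman et al., 2006; Holroyd et al., 2009) and total distance under excess supply (Akbarpour et al., 2021; Kanoria, 2021).

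Our Algorithm 1 is a geometric form of the deletion procedure of Gan et al. Its analysis uses Minty's (1962) parametrization of monotone maps, power diagrams (Aurenhammer, 1987), and a counting argument of $\varepsilon$-net type (Haussler and Welzl, 1987).

## 2 Preliminaries

Agents $x_1,\dots,x_n$ and $m$ houses are independent uniform points. They lie in $[0,1]$ if $d=1$, and in the flat torus $\mathbb R^d/\mathbb Z^d$ if $d\ge2$. Each agent ranks the houses by increasing Euclidean distance, and her *peak* is her nearest house.

**Allocations and Fairness.** An allocation $A$ is an injective map from agents to houses. Agent $i$ is *envious* if $|x_i-A(j)|<|x_i-A(i)|$ for some $j$, and *envy-free* otherwise. We let $\mathsf{Envy}(A)$ count the envious agents and set $\mathsf{OPT}=\min_A\mathsf{Envy}(A)$. Adding houses or removing agents cannot increase $\mathsf{OPT}$. We refer to this as *monotonicity*.

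**Conventions.** "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. Implicit constants may depend on fixed parameters such as $d$, $\alpha$ and $\varepsilon$. The closed ball of center $x$ and radius $r$ is $B(x,r)$. For $d\ge2$, we rescale the torus to volume $m$, so that houses have density $1$ and agents have density $\lambda=n/m$.

Besides Chernoff bounds and other textbook facts, we use two results.

**Lemma 2.1** (Arratia, Goldstein, and Gordon, 1989). *Let $(E_i)$ be finitely many events, where each $E_i$ is independent of the family $(E_j)_{j\notin N_i}$ for some set $N_i\ni i$. The total variation distance between the number of events that occur and a Poisson variable of the same mean is*
$$O\Big(\sum_i\sum_{j\in N_i}\Pr[E_i]\Pr[E_j]+\sum_i\sum_{j\in N_i\setminus\{i\}}\Pr[E_i\cap E_j]\Big).$$

**Lemma 2.2** (Bárány, 2001). *For $d\ge2$, the probability that $k$ independent uniform points of a ball in $\mathbb R^d$ are in convex position is at most $(C_d\,k^{-2/(d-1)})^k$, where $C_d$ depends only on $d$.*

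## 3 Single-Peaked Markets: A Poisson Limit

**Theorem 3.1.** *Let $d=1$ and $m\sim c\,n^{3/2}\sqrt{\ln n}$ for a constant $c>0$. Then $\mathsf{OPT}$ converges in distribution to a Poisson variable with mean $1/(2c^2)$.*

**Example 3.2.** Put agents at $-1,1$ and houses at $-20,-8,2,9$. The agents share the peak $2$, but giving them $-8$ and $9$ is envy-free. Now add an agent at $-5$. She has a different peak, yet no envy-free allocation remains.

**Intuition.** Two agents at a small distance $g$, measured in house spacings, must vacate a stretch of length about $1/g$. They fail if it contains a third agent. Every dyadic scale of $g$ between $n/m$ and $1$ contributes equally, which produces the logarithm.

**Notations.** Let $\lambda=1/(c\sqrt{n\ln n})$, so that $n\lambda^2=1/(c^2\ln n)$. Let $x_0=0$, and let the gaps $g_i=x_{i+1}-x_i$, for $0\le i\le n$, be independent exponentials of rate $\lambda$. Take a Poisson process of houses of intensity $1$ on $\mathbb R$. The instance consists of the agents $x_1,\dots,x_n$ and the houses in $[0,x_{n+1}]$.

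After rescaling, this is our model with an independent random number of houses, which is $(1+o(1))n/\lambda$ w.h.p. By monotonicity and the continuity of the limit in $c$, it suffices to treat this version.

Houses $y<y'$ *separate* gap $i$ if $x_i<(y+y')/2<x_{i+1}$. Let $\rho_i$ be the least $r$ such that a separating pair lies within distance $r$ of the midpoint of the gap.

**Lemma 3.3.** *Given $g_i=g$, we have $\Pr[\rho_i>t]=O(\exp(-\Omega(t\min(g,1))))$. Moreover, $g\,\mathbb E\rho_i\to1/2$ as $g\to0$.*

*Proof.* Put the midpoint at $0$ and let $h=\min(g,1)$. A house in $(jh,(j+1)h)$ and a house in the mirror image of this interval form a separating pair. These events are independent over $j\ge0$ and have probability $\Omega(h^2)$. This gives the first claim.

Now fix $z>0$, put $t=z/g$, and let $g\to0$. With probability $1-o(1)$ there is no house in $[-g,g]$, so every separating pair has one house on each side of $0$. Condition on the houses in $[-t,0]$. The positions that complete a separating pair form $(1+o(1))t$ intervals of length $2g$. In expectation, only $O(1)$ of them meet another one or an endpoint of $[0,t]$. Hence the length of their union tends to $2z$ in probability, and $\Pr[g\rho_i>z]\to\exp(-2z)$. Dominated convergence gives the second claim. ∎

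Let $L=\ln^2n$. Call gap $i$ *narrow* if $g_i\le L^{-2}$ or it contains at most one house. Gaps are narrow independently, each with probability $O(\lambda)$. So, w.h.p., the indices of narrow gaps lie in $[2,n-2]$ and differ pairwise by at least $4$.

For $2\le i\le n-2$, let $b_i=\min(g_{i-1},g_{i+1})$. This is exponential of rate $2\lambda$ and independent of $(g_i,\rho_i)$. Let $Z_i$ be the larger of two distances: from $x_{i-1}$ to the next house on its right, and from $x_{i+2}$ to the next house on its left. Given the gaps, $\Pr[Z_i>t]\le2\exp(-t)$. We call gap $i$

- *blocked* if $g_i\le L^{-2}$ and no separating pair lies in $(x_{i-1},x_{i+2})$;
- *risky* if it is narrow and $\rho_i+Z_i+g_i\ge b_i$.

Every blocked gap is risky.

**Lemma 3.4.** *The number of blocked gaps converges to a Poisson variable with mean $1/(2c^2)$. W.h.p., every risky gap is blocked.*

*Proof.* A separating pair in $(x_{i-1},x_{i+2})$ lies within $b_i+2g_i$ of the midpoint of the gap. Given $g_i=g\in[\lambda L,L^{-2}]$, Lemma 3.3 yields
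$$\Pr[b_i<\rho_i-2g]\ge2\lambda(\mathbb E\rho_i-2g)-2\lambda^2\,\mathbb E\rho_i^2=(1+o(1))\lambda/g.$$
Integrating over $g$, gap $i$ is blocked with probability at least $(1+o(1))\lambda^2\ln(1/\lambda)$.

We bound the probability that it is risky in three ranges.

- The range $g_i\le\lambda$ contributes at most $\lambda^2$.
- The range $\lambda\le g_i\le L^{-2}$ contributes at most
$$2\exp(-L)+\int_\lambda^{L^{-2}}2\lambda^2\big(\mathbb E[\rho_i\mid g_i=g]+L+g\big)\,dg=(1+o(1))\lambda^2\ln(1/\lambda).$$
- For $g_i=g>L^{-2}$, the gap is narrow with probability $(1+g)\exp(-g)$. Apply Cauchy–Schwarz conditionally on the gaps, and integrate over $b_i$ using the tails of $\rho_i$ and $Z_i$. The contribution is
$$O\Big(\lambda^2\int_{L^{-2}}^\infty\exp(-g/4)\,(g+1/g)\,dg\Big)=O(\lambda^2\ln L).$$

Since $n\lambda^2\ln(1/\lambda)\to1/(2c^2)$, the expected numbers of blocked and of risky gaps both have this limit. This proves the second claim.

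Whether gap $i$ is blocked depends only on gaps $i-1,i,i+1$ and the houses inside them. Two given gaps are both blocked with probability $O(\lambda^2)$. So Lemma 2.1 applies with error $O(n\lambda^2)=o(1)$. ∎

*Proof of Theorem 3.1.* We show that $\mathsf{OPT}$ equals the number of blocked gaps w.h.p.

If two consecutive agents are envy-free, their houses are in increasing order and separate the gap between them. So if agents $i-1,\dots,i+2$ are all envy-free, then $x_{i-1}<A(i)<A(i+1)<x_{i+2}$, and gap $i$ is not blocked. These quadruples are disjoint for different blocked gaps, which gives the lower bound.

For the upper bound, give the two agents of each narrow, unblocked gap $i$ a separating pair attaining $\rho_i$. They can envy only houses in the interval $I_i$ of radius $\rho_i+g_i$ around the midpoint of the gap. Since the gap is not risky, a house lies between $x_{i-1}$ and $I_i$, and another between $I_i$ and $x_{i+2}$. Hence the intervals $I_i$ are disjoint and contain no peak of another agent.

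For each blocked gap $i$, set agent $i+1$ aside. Give every remaining agent her peak. These peaks are distinct, because any two of their recipients have at least two houses between them. Finally, for a blocked gap $i$, the interval $(x_{i-1},x_{i+2})$ avoids every $I_j$. It contains at least four houses, of which at most three are allocated. Give an unallocated one to agent $i+1$. Only the agents set aside can be envious. ∎

## 4 Higher Dimensions: A Lower Bound

**Theorem 4.1.** *Fix $d\ge2$ and $\alpha>0$. If $m\ge n^{1+\alpha}$ and $\mu=n\lambda^\kappa\to\infty$, then $\mathsf{OPT}=\Omega(\mu)$ w.h.p.*

**Intuition.** Two agents at distance $\eta$ need two almost equidistant houses, and these first appear at distance about $\eta^{-1/(2d-1)}$. Unlike on the line, the vacated ball may contain many other envy-free agents, housed around its boundary. But their houses must be in convex position after an inversion. This limits the radius to order $\lambda^{-(d+1)/(2d)}$.

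By monotonicity, we may replace the agents and houses by Poisson processes of intensities $\lambda/2$ and $2$. In this section, let $R=C\lambda^{-(d+1)/(2d)}$ for a large constant $C$. Then $R^d=o(m)$ and $\lambda R^d\ge n^{\Omega(1)}$. Call an agent *remote* in an allocation if she is envy-free and her house is at distance more than $R$.

**Lemma 4.2.** *W.h.p., every allocation $A$ has $O(\mathsf{Envy}(A))$ remote agents.*

*Proof.* By Chernoff bounds, w.h.p. every ball whose radius $r$ lies between $R/(10d)$ and half the side of the torus contains $\Theta(\lambda r^d)$ agents. The constants here do not depend on $C$.

Let $x$ be remote, at distance $\rho$ from her house, and put $Q_x=B(x,\rho/(10d))$. Lift the instance periodically to $\mathbb R^d$. For each envy-free agent in $Q_x$, the nearest lift $y$ of her house satisfies $\rho\le|y-x|\le2\rho$. The ball centered at that agent and passing through $y$ contains $x$ in its interior, but no allocated house. Inversion about $x$ maps the exterior of this ball to a ball, so the inverted houses are in convex position.

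Suppose that half the agents in $Q_x$ are envy-free, and choose $r\in\{R,2R,4R,\dots\}$ with $r\le\rho<2r$. We obtain $k=k(r)=\Theta(\lambda r^d)$ distinct houses with lifts in the annulus $r\le|y-x|\le4r$ that are in convex position after inversion. Inversion in the sphere of radius $r$ maps this annulus into $B(x,r)$ and distorts volume by a bounded factor. By Lemma 2.2, the expected number of such sets, for given $x$ and $r$, is at most
$$\frac{O(r^d)^k}{k!}\,\big(C_dk^{-2/(d-1)}\big)^k\le\Big(O\big((\lambda^{d+1}r^{2d})^{-1/(d-1)}\big)\Big)^k\le2^{-k},$$
provided $C$ is large. A union bound over $x$ and $r$ shows that, w.h.p., in every allocation at least half the agents in each $Q_x$ are envious.

By Vitali's covering lemma, there are disjoint balls $Q_x$ whose threefold dilations cover all remote agents. The number of agents in each dilation is at most a constant times the number in $Q_x$. The lemma follows. ∎

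*Proof of Theorem 4.1.* Let $\eta=cR^{-(2d-1)}$ for a small constant $c$. Suppose that agents $x,x'$ at distance at most $\eta$ are both envy-free and not remote. Their houses $y,y'$ then satisfy
$$|x-y|\le R,\qquad 0<|x-y'|-|x-y|\le2\eta.$$
The expected number of such pairs of houses is $O(\eta R^{2d-1})\le1/2$. Call the two agents *stuck* if there is no such pair.

Take $\Omega(m/R^d)$ disjoint cubes of side $10R$. The central cube of side $R$ in each contains $\Omega((R/\eta)^d)$ disjoint cubes of diameter $\eta$. Each small cube independently holds two agents with probability $\Omega(\lambda^2\eta^{2d})$. So each large cube independently has a stuck pair in its center with probability $\Omega(\lambda^2R^d\eta^d)$.

W.h.p., there are therefore $\Omega(m\lambda^2\eta^d)=\Omega(\mu)$ disjoint stuck pairs, where we used $\kappa=1+(d+1)(2d-1)/2$. In any allocation, each of them contains an envious or a remote agent. Lemma 4.2 completes the proof. ∎

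## 5 Higher Dimensions: A Matching Exponent

**Theorem 5.1.** *Fix $d\ge2$ and $\alpha,\varepsilon>0$. If $m\ge n^{1+\alpha}$, then $\mathsf{OPT}\le n^{\varepsilon}\mu$ w.h.p.*

**Intuition and Challenges.** Give each agent a ball $B_i=B(x_i,r_i)$, and call a house *private* to $i$ if it lies in $B_i$ and in no other ball. An allocation of private houses is envy-free. It is natural to grow each ball until it has a private house, but this can cover other private houses and start a cascade.

We control the cascade through a property of *all* choices of radii up to a certain size. Wherever the union of the balls has a large boundary, some balls have a large private volume, unless their centers are very close to other agents. We treat such close agents separately.

**Notations.** We may assume that $\alpha$ and $\varepsilon$ are small. We may also assume $m\le\lceil n^{1+2/\kappa}\rceil$, since at this value the theorem gives $\mathsf{OPT}=0$ and monotonicity applies.

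Fix a constant $\gamma>0$ that is small in terms of $d,\alpha,\varepsilon$. In this section, define $R$ by $\lambda R^{2d/(d+1)}=n^{-\gamma}$. Choose $\delta=\Theta(R^{-(d-1)/(d+1)})$ dividing the side of the torus. Then
$$\lambda R^d=\Theta(n^{-\gamma}\delta R^{d-1}),\qquad \lambda R(\delta R)^{(d-1)/2}=\Theta(n^{-\gamma}).\tag{1}$$
Since $\gamma$ is small, we have $\delta\le n^{-2\gamma}$, $R\ge n^\gamma$ and $\lambda R^d\ge n^\gamma$. Set
$$K=\big\lfloor(R/(\delta\ln n))^{1/J}\big\rfloor,\qquad\Lambda=K^2,\qquad s=2\delta K^J\sim2R/\ln n,$$
where the constant $J$ is large enough that $\Lambda^{10d}\le n^\gamma$. Note that $K\ge n^{\Omega(1)}$. Also, $\Lambda R$ is much smaller than the side of the torus, so local arguments take place in $\mathbb R^d$.

**Lemma 5.2.** *W.h.p., the agents satisfy the following.*

*(a) Every ball of radius $D\le\Lambda R$ contains $O(\lambda D^d+\ln n)$ agents.*

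*(b) Let $1\le D\le R$ and $\sqrt{\delta D}/\Lambda\le\sigma\le D$, and let $\ell$ be any line through any point $o$. Only $O(1)$ pairs of distinct agents $x,x'\in B(o,\Lambda D)$ satisfy*
$$\operatorname{dist}(x,\ell)\le\Lambda\sigma,\qquad|(x'-x)^\perp|\le\Lambda^3\delta D/\sigma,$$
*where $\perp$ denotes the component orthogonal to $\ell$.*

*Proof.* After doubling all distance bounds, it suffices to consider $n^{O(1)}$ choices of the parameters. Part (a) follows from Chernoff bounds.

For (b), by (1), the expected number of pairs is $O(\lambda^2(\Lambda D)^2(\Lambda^4\delta D)^{d-1})\le n^{-\gamma/2}$. Given $x$, the expected number of partners $x'\in B(o,\Lambda D)$ satisfying the second inequality is $O(\lambda\Lambda D(\Lambda^4\sqrt{\delta D})^{d-1})\le n^{-\gamma/2}$. So the probability of $t$ disjoint pairs, or of an agent with $t$ partners, is $O(n^{1-t\gamma/2})$. For a large constant $t$, this survives the union bound. If neither event occurs, there are $O(t^2)$ pairs. ∎

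We assume these properties from now on. An agent is *tight* if another agent lies within distance $\delta\Lambda^2$, and *ordinary* otherwise. By (b) with $D=\sigma=R$, there is a constant $M$ such that every ball of radius $R$ contains at most $M$ tight agents.

### 5.1 The Boundary of a Union of Balls

In this subsection, the radii $r_i\in[0,R]$ are arbitrary. A ball is *large* if its radius is at least $1$. Divide the torus into closed cubic *cells* of side $\delta$. A cell is *full* if it meets a large ball, and *empty* otherwise.

**Definition 5.3.** Let $p$ be the center of an empty cell, and put $V(p)=B(p,10\sqrt d\,\delta)$.

- A large ball *borders* $p$ if it meets $B(p,2\sqrt d\,\delta)$. If some large ball does, $p$ is a *boundary point*.
- The point $p$ is *crowded* if two large balls, with centers more than $\delta\Lambda^2$ apart, have a common point in $V(p)$. These balls are its *witnesses*.
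- A boundary point is *clean* if it is not crowded and is at distance more than $2$ from every agent.

For a power of two $D\in[1,R]$, let $X_D$ be the set of crowded points that have witnesses whose smaller radius lies in $[D,2D)$.

**Lemma 5.4.** *Every ball of radius $D$ contains $O\big((D/\delta)^{d-1}(\ln n)/\Lambda\big)$ points of $X_D$.*

*Proof.* Put $w=\sqrt{\delta D}$. For each point $p$ in question, fix witnesses $B_i,B_j$ with $r_i\in[D,2D)$ and $r_i\le r_j$, and a common point $q\in V(p)$. Let $\nu_k(p)$ be the unit vector from $x_k$ towards $p$.

*Reduction to convex functions.* Since the cell of $p$ is empty, for $k=i,j$ we have
$$\langle\nu_k(p),p-q\rangle\ge|p-x_k|-r_k\ge\delta/2.$$
So both normals have inner product at least $1/(20\sqrt d)$ with the direction of $p-q$. We can thus split the points into $O(1)$ parts with two properties. Each part lies in a ball of radius $cD$, for a small constant $c$. All its normals have inner product at least $1/(30\sqrt d)$ with one unit vector.

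Fix a part. Take the center of its ball as the origin and its unit vector as vertical, and write $p=(u,z)\in\mathbb R^{d-1}\times\mathbb R$. For small $c$, the center of every witness $B_k$ lies below the whole part. Moreover, over $|u|\le3cD$, the upper half of its sphere is the graph of a function $F_k$ with gradient $O(1)$ and Hessian $O(1/D)$. Let $F=\max_kF_k$, taken over all witnesses of the part. Each $p$ lies outside all these balls and within $O(\delta)$ of its own witnesses, so
$$F(u)<z\le\min(F_i(u),F_j(u))+O(\delta).\tag{2}$$
Add the same term $C|u|^2/D$ to $F$ and to each $F_k$, with $C$ a large constant, to obtain convex $O(1)$-Lipschitz functions $\Phi$ and $\Phi_k$.

*Case 1: $|\nabla F_i(u)-\nabla F_j(u)|\ge\Lambda w/D$.* Some signed coordinate vector $v$ has inner product at least $\Lambda w/(D\sqrt d)$ with this difference. Put $h=C'w/\Lambda$ for a large constant $C'$. By convexity and (2),
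$$\Phi(u+hv)+\Phi(u-hv)-2\Phi(u)\ge\Phi_i(u+hv)+\Phi_j(u-hv)-2\Phi(u)\ge C'\delta/\sqrt d-O(\delta).$$
As $\Phi$ is Lipschitz, this second difference is at least $\delta$ throughout the ball of radius $\delta$ around $u$. By (2), these balls have bounded overlap as $p$ varies.

The second difference is nonnegative everywhere, and its integral along any segment in direction $v$ is $O(h^2)$. Its integral over $|u|\le2cD$ is therefore $O(h^2D^{d-2})$. Hence the number of points in this case is
$$O(h^2D^{d-2}/\delta^d)=O((D/\delta)^{d-1}/\Lambda^2).$$

All remaining points satisfy
$$|\nu_i(p)-\nu_j(p)|=O(\Lambda w/D).\tag{3}$$

*Case 2: (3) holds and $r_j\ge2r_i$.* Let $p'$ be any other point with witness $B_i$, and put $a=\nu_i(p')-\nu_i(p)$. The point $p'$ lies outside $B_j$. It therefore lies outside the ball of radius $2r_i$ that is internally tangent to $B_j$ at the point nearest to $p$. This gives
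$$|a+2\nu_j(p)|^2\ge4-O(\delta/D).$$
Using $\langle a,\nu_i(p)\rangle=-|a|^2/2$, we obtain $|a|^2\le4|a|\,|\nu_i(p)-\nu_j(p)|+O(\delta/D)$. By (3), $|p'-p|=O(\Lambda w)$.

So each agent $i$ accounts for $O((\Lambda w/\delta)^{d-1})$ points. By Lemma 5.2(a) and (1), the number of points in this case, divided by $(D/\delta)^{d-1}$, is
$$O\big((\lambda D^d+\ln n)(\Lambda w/D)^{d-1}\big)=O(\Lambda^{d-1}n^{-\gamma}\ln n)=O(1/\Lambda).$$

*Case 3: (3) holds and $r_j<2r_i$.* Let $\Delta=|x_i-x_j|$, and let $\theta$ be the angle between $p-x_i$ and $x_j-x_i$. Then $\delta\Lambda^2<\Delta=O(D)$. The distance from $x_j$ to the line through $x_i$ and $p$ is $\Delta\sin\theta$, which is $O(\Lambda w)$ by (3). Let $\tau$ be the power of two such that
$$\tau\le D\min\Big(\frac{\delta}{\Delta\sin\theta},\sqrt{\frac\delta\Delta}\Big)<2\tau.\tag{4}$$
Then $\Omega(w/\Lambda)\le\tau\le D/\Lambda$, and in particular $\tau\ge\delta$. Fix one of the $O(\ln n)$ possible values of $\tau$, and put $\sigma=\Lambda\tau$, so that $\Omega(w)\le\sigma\le D$.

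Label $p$ by $u+D\nabla\Phi_i(u)$, and divide the labels among $O((D/\sigma)^{d-1})$ boxes of side $\sigma$. Let $p,p'$ have labels in the same box, with smaller witnesses $B_i,B_{i'}$. Convexity and (2) give
$$\Phi(u')\ge\Phi(u)+\langle\nabla\Phi_i(u),u'-u\rangle-O(\delta).$$
Adding the symmetric inequality shows that $\langle\nabla\Phi_i(u)-\nabla\Phi_{i'}(u'),u-u'\rangle\ge-O(\delta)$. Expanding the squared distance between the labels now yields
$$|u-u'|^2+D^2|\nabla\Phi_i(u)-\nabla\Phi_{i'}(u')|^2=O(\sigma^2+\delta D)=O(\sigma^2).$$
Thus $|p-p'|=O(\sigma)$ and $|\nu_i(p)-\nu_{i'}(p')|=O(\sigma/D)$.

Fix $p'$, and let $\ell$ be the line through $p'$ and $x_{i'}$. Then $\operatorname{dist}(x_i,\ell)=O(\sigma)$, and by (4),
$$|(x_j-x_i)^\perp|\le\Delta\sin\theta+O(\Delta\sigma/D)=O(\Lambda^2\delta D/\sigma).$$
By Lemma 5.2(b), only $O(1)$ pairs of witnesses occur in each box.

Finally, fix a box and a pair. The distances $|p-x_i|$ and $|p-x_j|$ are determined up to $O(\delta)$. By the law of cosines, $\cos\theta$ is determined up to $O(\delta/\Delta)$. For $\theta,\theta'\in[0,\pi]$, we have
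$$|\cos\theta-\cos\theta'|=\Omega\big(|\theta-\theta'|\max(\sin\theta,|\theta-\theta'|)\big).$$
So, by (4), $\theta$ is determined up to $O(\tau/D)$. The points therefore lie within $O(\tau)$ of a fixed $(d-2)$-sphere, within $O(\delta)$ of $\partial B_i$, and in a ball of radius $O(\sigma)$. There are $O((\sigma/\tau)^{d-2}(\tau/\delta)^{d-1})$ such cell centers. Multiplying by the number of boxes gives $O((D/\delta)^{d-1}/\Lambda)$. Summing over $\tau$ completes the proof. ∎

A *block of level $a$*, for $0\le a\le J$, is a cube made of $(2K^a)^d$ cells. A *top block* has level $J$, and hence side $s$. A block is *$\beta$-mixed* if at least a $\beta$ fraction of its cells are full and at least a $\beta$ fraction are empty.

**Lemma 5.5.** *Every $\frac14$-mixed top block contains $\Omega((s/\delta)^{d-1})$ clean points.*

*Proof.* For $a<J$, let $X^a$ be the union of the sets $X_D$ with $D\le2\delta K^a$. Let $X^J$ be the set of all crowded points. We show by induction on $a$ that, for every fixed $\beta>0$, a $\beta$-mixed block of level $a$ contains $\Omega(K^{a(d-1)})$ boundary points outside $X^a$.

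For $a=0$, the block contains a full cell and an empty cell that share a vertex, and $X^0=\emptyset$.

For $a\ge1$, cut the block into $(2K)^d$ equal cubes. Call a cube *heavy* if at least a $\beta/2$ fraction of its cells are full, and *light* if at least a $\beta/2$ fraction are empty. Every cube has at least one of these types, and each type includes at least a $\beta/2$ fraction of the cubes.

There are two possibilities. Either at least a $\beta/4$ fraction of the cubes have both types, or the heavy cubes have density in $[\beta/2,1-\beta/4]$. In the latter case, the edge-isoperimetric inequality for the grid gives $\Omega(K^{d-1})$ adjacent heavy–light pairs. In both cases we obtain $\Omega(K^{d-1})$ sub-blocks of level $a-1$ that are $2^{-d-1}\beta$-mixed and have bounded overlap. By induction, they contain $\Omega(K^{a(d-1)})$ boundary points outside $X^{a-1}$.

By Lemma 5.4, the number of points of $X^a\setminus X^{a-1}$ in the block is
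$$O\Big(\sum_D\Big(1+\frac{\delta K^a}{D}\Big)^d\Big(\frac D\delta\Big)^{d-1}\frac{\ln n}\Lambda\Big)=O\Big(K^{a(d-1)}\,\frac{K\ln^2n}{\Lambda}\Big)=o(K^{a(d-1)}).$$
Here the sum runs over powers of two with $2\delta K^{a-1}<D=O(\delta K^a\ln n)$. This completes the induction, which has a constant number of steps.

By Lemma 5.2(a) and (1), only $O(\lambda R^d\delta^{-d})=o((s/\delta)^{d-1})$ cell centers of a top block are within distance $2$ of an agent. Discarding them leaves clean points. ∎

### 5.2 Balls for the Tight Agents

Fix a constant $\Gamma$ that is large in terms of $d$ and $M$. For a set $T$ of tight agents, put $S_T=R(25\Gamma)^{|T|-2M-1}$. Start with singleton groups, and merge two groups $T,T'$ whenever their distance is less than $10(S_T+S_{T'})$.

Merging preserves the bound $\operatorname{diam}T\le S_T/\Gamma$. The first group with more than $M$ members would have at most $2M$ members, and hence diameter at most $R$. This is impossible. So every final group has at most $M$ members, with $S_T=\Theta(R)$ and $S_T\le R/100$.

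For a tight agent $i$, let $\eta_i$ be the distance to the nearest other agent, who belongs to the same group. Put $p_i=\min(1,\eta_iR^{d-1})$.

We give each group a one-parameter family of balls in which every member has an exposed piece of sphere. Fix $T$, and write $S=S_T$ and $b=S/\Gamma$. Choose a unit vector $\omega$ such that
$$|\langle x_i-x_j,\omega\rangle|\ge c_0|x_i-x_j|\qquad(i,j\in T).$$
A random direction works with positive probability if $c_0=c_0(d,M)>0$ is small.

Place the origin at distance $S$ from a member of $T$, in a direction orthogonal to $\omega$. Number the members so that $\xi_i=\langle x_i,\omega\rangle$ is increasing, and note that $|\xi_i|\le b$. Define
$$P_i(y)=2\langle x_i,y\rangle-|y|^2+a_i,\qquad a_1=0,\quad a_{i+1}=a_i-2ib(\xi_{i+1}-\xi_i),$$
$$B_i(t)=\{y:P_i(y)+St\ge0\}\qquad(0\le t\le b/\Gamma).$$
Then $B_i(t)$ is a ball centered at $x_i$. It increases with $t$, and its radius lies in $[0.9S,1.1S]$. Put $o_i=(i-\frac12)b\,\omega$ and $Q_i=B(o_i,c_0b/4)$.

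**Lemma 5.6.** *On $Q_i$, we have $P_i-P_j\ge c_0b\eta_i/2$ for every other $j\in T$. For every $t$, the sphere $\partial B_i(t)$ passes within $c_0b/8$ of $o_i$.*

*Proof.* We have $(P_{k+1}-P_k)(z\omega)=2(\xi_{k+1}-\xi_k)(z-kb)$. Summing over $k$ gives
$$(P_i-P_j)(o_i)\ge b|\xi_i-\xi_j|\ge c_0b|x_i-x_j|.$$
The function $P_i-P_j$ has gradient $2(x_i-x_j)$, so the first claim follows. Also, $|P_i(o_i)+St|=O(M^2b^2)$. Hence the distance from $o_i$ to the sphere is $O(M^2b^2/S)=O(M^2b/\Gamma)$, with an absolute implicit constant. ∎

In particular, the balls $Q_i$ are disjoint. Within $Q_i$, every other tight ball is contained in $B_i(t)$, since balls of other groups do not reach $Q_i$.

Call a top block *free* if it is at distance at least $1$ from all tight balls. The balls of $T$ lie within $2S_T$ of any member, and different groups are at least $10(S_T+S_{T'})$ apart. Therefore every ball of radius $R/2$ contains a ball of radius $\Omega(R)$ that misses all tight balls. It follows that every ball of radius $R/2$ contains a free block, and that a constant fraction of the torus can be covered by disjoint free blocks.

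### 5.3 Balls for the Ordinary Agents

By monotonicity, we may replace the houses by three independent Poisson processes of intensity $1/4$, colored *red*, *blue* and *green*.

**Overview of Algorithm 1.** The algorithm keeps the tight balls fixed and grows the ordinary balls, looking only at red houses. We later choose the parameters so that most tight agents have private blue houses. Green houses go to the remaining tight agents.

> **Algorithm 1: Growing the ordinary balls**
>
> **Input:** a parameter $t_T$ for every group $T$.
>
> 1. Give each $i\in T$ the ball $B_i(t_T)$. Give each ordinary agent radius $0$.
> 2. While some ordinary agent has no private red house, increase her radius continuously until she has one.
> 3. Return the balls.

At no time does an ordinary ball have a private red house in its *interior*. Indeed, a ball stops at its first private red house, and the growth of other balls only shrinks its private region.

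**Lemma 5.7.** *W.h.p., the following hold for all inputs simultaneously.*

*(a) Algorithm 1 terminates with all radii less than $R$, and every free block is at most half full.*

*(b) In every top block, only $o((s/\delta)^{d-1})$ clean points are bordered by ordinary balls.*

*(c) The output radii are nondecreasing in the parameters $t_T$.*

*Proof.* Fix a top block and any radii in $[0,R]$. Consider the cells within distance $1$ of the block that lie in the interior of an ordinary ball and meet no other ball. Let $W$ be their union.

Only $O(\lambda R^d)$ agents affect $W$. For each of them, there are $n^{O(1)}$ possibilities for the cells that her ball meets and the cells in its interior. So $W$ takes $\exp(O(\lambda R^d\ln n))$ values. By a union bound, w.h.p., for every block, every such $W$ of volume at least $n^{\gamma/2}\lambda R^d$ contains a red house.

Suppose that an ordinary ball $B_i$ borders a clean point $p$. Then $B_i\cap V(p)$ meets no other ball, and it contains a cell lying in the interior of $B_i$. Each cell arises from $O(1)$ points $p$. During the algorithm, $W$ contains no red house. So, as long as the radii are at most $R$, the number of such points in a top block is
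$$O(n^{\gamma/2}\lambda R^d\delta^{-d})=O(n^{-\gamma/2}(R/\delta)^{d-1})=o((s/\delta)^{d-1}).\tag{5}$$

Consider the first moment, if any, at which a free block is more than half full. All radii are then less than $R$, because every ball of radius $R/2$ contains a free block. The cells that become full at this instant all meet one sphere or one unit ball, so they form an $o(1)$ fraction of the block. The block is therefore $\frac14$-mixed. Only ordinary balls border its clean points, so Lemma 5.5 contradicts (5).

Hence there is no such moment, and the radii stay below $R$. Each iteration strictly increases a radius to the distance of some house, so the algorithm terminates. This proves (a), and (5) gives (b).

For (c), let $r^*$ be the output for larger parameters, and consider a run with smaller ones. As long as $r\le r^*$, an ordinary agent with $r_i=r_i^*$ has a private red house. So no radius can be the first to exceed $r^*$. ∎

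### 5.4 Completing the Allocation

Condition on agents and red houses satisfying Lemmas 5.2 and 5.7. Fix a group $T$, and put $H=c_0R^{1-d}/(2\Gamma)$. For each $t$, run Algorithm 1 with $t_T=t$ and with all other parameters at their maximum. For $i\in T$, let
$$Y_i(t)=\{y\in Q_i:\ 0<P_i(y)+St<Sp_iH,\ \ y\text{ lies in no ordinary ball of this run}\}.$$
By Lemmas 5.6 and 5.7(c), a house in $Y_i(t)$ is private to $i$ whenever $t_T=t$, *regardless of the other parameters*. The sets $Y_i(t)$ do not depend on the blue houses.

**Lemma 5.8.** *The volume of $Y_i(t)$ is $\Omega(p_i/\ln^dn)$.*

*Proof.* By Lemma 5.6, well inside $Q_i$ there are both a free block and a top block contained in $B_i(t)$. Slide one to the other, one cell at a time, staying well inside $Q_i$. By Lemma 5.7(a), some intermediate block is $\frac14$-mixed.

By Lemmas 5.5 and 5.7(b), this block has $\Omega((s/\delta)^{d-1})$ clean points bordered by tight balls, and hence by $B_i(t)$. For each such point $p$, the set $B_i(t)\cap V(p)$ meets no ordinary ball. The shell $0<P_i+St<Sp_iH$ has thickness $\Theta(p_iH)=o(\delta)$, so it meets $V(p)$ in volume $\Omega(p_iH\delta^{d-1})$. The sets $V(p)$ have bounded overlap. The total volume is thus $\Omega(p_iHs^{d-1})$, which suffices. ∎

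Let $i_1,i_2$ be a closest pair in $T$, so that $p_{i_1}=p_{i_2}=\min_{i\in T}p_i$. Call $T$ *good* if
$$R^d\prod_{i\in T\setminus\{i_1\}}p_i\ge n^\gamma.$$

**Lemma 5.9.** *W.h.p., every good group $T$ has a parameter $t$ such that each $Y_i(t)$, $i\in T$, contains a blue house.*

*Proof.* The parameter range contains $\Omega(R^d)$ intervals of the form $[3kH,(3k+1)H]$ with $k$ an integer. In each interval, take at least $1/p_{i_1}$ values of $t$, spaced by $p_{i_1}H$. For these values, the sets $Y_{i_1}(t)$ and $Y_{i_2}(t)$ are all disjoint.

By Lemma 5.8, each value independently serves both $i_1$ and $i_2$ with probability $\Omega(p_{i_1}^2/\ln^{2d}n)$. So some value does with probability $\Omega(p_{i_2}/\ln^{2d}n)$. Select the first such value. This uses only blue houses in $Q_{i_1}\cup Q_{i_2}$. Each other member $i$ is then served independently with probability $\Omega(p_i/\ln^dn)$.

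Different intervals use disjoint shells, so they succeed independently. All of them fail with probability at most $\exp(-\Omega(n^\gamma/\ln^{dM}n))$. A union bound over the groups completes the proof. ∎

**Lemma 5.10.** *W.h.p., at most $n^\varepsilon\mu$ agents belong to groups that are not good.*

*Proof.* Give a pair of agents the *weight* $R^{d-1}|x_i-x_j|$, and call the pair *short* if its weight is less than $1$. Put $\zeta=R^{-2+4/(d+1)}$. We claim that a group that is not good contains one of the following:

1. a pair of weight less than $n^\gamma R^{-d}$;
2. two distinct short pairs whose weights have product less than $\zeta$;
3. three short pairs forming a forest.

Suppose that $T$ contains none of these. Since there is no such forest, at most four members have $p_i<1$. If none of them lies outside $\{i_1,i_2\}$, then $T$ is good because item 1 is absent. Otherwise, each of the one or two further members satisfies $p_{i_2}p_i\ge\zeta$, and hence $p_i\ge\zeta^{1/2}$. Then
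$$\prod_{i\ne i_1}p_i\ge\zeta^{3/2}=R^{-3+6/(d+1)}\ge R^{1-d},$$
where the last inequality is equivalent to $(d-1)(d-2)\ge0$. Since $R\ge n^\gamma$, the group is again good. This proves the claim.

We now bound the unconditional expected numbers of these configurations among sets of agents of diameter at most $R$. Put
$$N=n\lambda R^{-d(2d-1)}=n^{(\kappa-1)\gamma}\mu.$$
Because $\lambda R^d\ge1$, the bounds for disjoint pairs also cover pairs that share an agent. Up to constant factors, the three expectations are at most
$$n\lambda\big(n^\gamma R^{1-2d}\big)^d=n^{d\gamma}N,$$
$$n\big(\lambda R^{-d(d-1)}\big)^2(\lambda R^d)\,\zeta^d\ln n=Nn^{-2\gamma}\ln n,$$
$$n\big(\lambda R^{-d(d-1)}\big)^3(\lambda R^d)^2\le NR^{d(4-d-8/(d+1))}\le N.$$
Every group has at most $M$ members. Since we may take $(d+\kappa)\gamma<\varepsilon$, Markov's inequality proves the lemma. ∎

*Proof of Theorem 5.1.* Choose $t_T$ by Lemma 5.9 for every good group, set the other parameters to $0$, and run Algorithm 1. Give each ordinary agent a private red house and each member of a good group a private blue house.

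By Lemma 5.7(a), the large balls leave volume $\Omega(m)$ uncovered. The other balls cover volume $O(n)=o(m)$. So, w.h.p., at least $n$ green houses lie outside all balls. Give such houses to the remaining agents.

An agent who holds a private house has no other allocated house in her ball, and is therefore envy-free. By Lemma 5.10, at most $n^\varepsilon\mu$ agents are envious. ∎

## 6 Conclusion

For uniform random locations, we found the limit law of the minimum number of envious agents at the threshold on an interval, and its exponent on the torus of every fixed dimension $d\ge2$. In both settings, the cause of envy is a pair of agents so close that separating them would displace too many neighbors.

For $d\ge2$, our bounds differ by a factor $n^{o(1)}$. It remains open whether the threshold has order exactly $n^{1+1/\kappa}$, and what the limit law is there. Markets with a constant ratio $m/n$, and other measures such as total envy, are further directions.
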